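# How Long Can a Jacobian Be Kept in Pseudo–transient Continuation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many steps pseudo–transient continuation needs to halve the residual if only $J$ Jacobians may be evaluated and the residual must stay below a fixed multiple of its initial size $L_0$. On a convex domain containing the corresponding compact level set, we assume a one–sided Lipschitz constant $\nu<0$ and a Jacobian Lipschitz constant $L_2$. Let $h=L_0L_2/\nu^2$. For $J$ up to a small multiple of $h^{1/3}$, the worst case number of steps has order $h^2/J^3$, up to a factor $\log h$. The lower bound holds for every choice of timesteps and Jacobian evaluation points. The upper bound uses many short steps and one long step per Jacobian. It is an explicit algorithm for $J\le h^{2/7}$ and an existence statement beyond. If the timesteps are confined to a window of bounded ratio, fixed in advance, then the best order is $h^2/J^2$, provided that $J\le h^{1/5}$ and each Jacobian is used on consecutive steps.

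**Keywords:** pseudo–transient continuation, linearly implicit Euler discretization, Jacobian regeneration, contractivity, lower bounds

**MSC:** 65H10, 65H20, 65L04, 65Y20

## 1 Introduction

Pseudo–transient continuation computes a steady state of $\dot x=F(x)$ by the iteration

$$(I-\tau_kA_k)\Delta x_k=F(x_k),\qquad x_{k+1}=x_k+\tau_k\Delta x_k ,\tag{1.1}$$

where $A_k$ approximates $F'(x_k)$; see Kelley and Keyes [7]. In large problems, $A_k$ is often a Jacobian kept from an earlier step.

Deuflhard [2, Section 4] analyzes this case in terms of $L_0=\|F(x_0)\|$, a one–sided Lipschitz constant $\nu<0$, and a Lipschitz constant $L_2$ of $F'$. Put $h=L_0L_2/\nu^2$. For a Jacobian error $\delta|\nu|$ with $\delta<1$, and for $h>1$, his Theorem 4.1 gives the residual reduction factor $1-(1-\delta)^2/(2h)$. Accordingly, a Jacobian from $\hat x$ is to be regenerated before $L_2\|x_k-\hat x\|$ reaches $|\nu|$. This analysis guarantees a halving of the residual with $O(h)$ steps and $O(h)$ Jacobians.

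We determine how far the number $J$ of Jacobians can be lowered, and at what cost in the number $N$ of steps. Throughout, the Lipschitz conditions hold on a convex domain and the residual must stay below $RL_0$, for a fixed $R\ge2$. For $J\le c\,h^{1/3}$, the best possible worst case step count satisfies

$$c\,\frac{h^2}{J^3\log h}\le N\le C\,\frac{h^2}{J^3}.\tag{1.2}$$

In particular, the step count $O(h)$ of [2] can be retained with about $h^{1/3}$ suitably placed Jacobians, but not with $o((h/\log h)^{1/3})$ of them.

The reuse of Jacobians goes back at least to Shamanskii [9] for Newton's method, and is covered by the W–methods of Steihaug and Wolfbrandt [10] in stiff integration. Hundsdorfer [6] studied error monotonicity of a one–stage Rosenbrock method on dissipative problems. The closest quantitative results come from optimization. Doikov, Chayti and Jaggi [3] gave global rates for regularized Newton methods with kept Hessians, and Zhang, Chen, Liu and Zhang [11] proved oracle lower bounds for convex minimization in that setting. For strongly monotone saddle point problems, Chen, Liu and Zhang [1] add an extragradient correction and regenerate every $m$ steps. They reduce the error by a constant factor in $O((mK)^{2/3})$ steps, where $K=L_2\|x_0-x^*\|/|\nu|\le h$. With $J=N/m$, this is a quadratic law $N\sim K^2/J^2$. We know of no earlier version of either inequality in (1.2). Our lower bounds concern the scheme (1.1) under residual control and make no claim about other algorithms.

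Section 2 fixes the problem class and collects auxiliary results. Section 3 constructs the example behind the lower bound, and Section 4 proves the upper bound. Section 5 shows that nearly constant timesteps do not attain it.

## 2 Preliminary considerations

**Problem class.** Replacing $F$ by $(L_2/\nu^2)F(|\nu|x/L_2)$ and $\tau$ by $|\nu|\tau$, we may assume $\nu=-1$, $L_2=1$ and $L_0=h$. For $h\ge1$ and $R\ge2$, let $\mathcal P(h,R)$ be the class of problems, in any dimension, with the following properties. The set $D\subset\mathbb R^n$ is open and convex, $F\in C^1(D,\mathbb R^n)$, and, in the Euclidean norm,

$$(u,F'(x)u)\le-\|u\|^2,\qquad\|F'(x)-F'(y)\|\le\|x-y\|\qquad(x,y\in D,\ u\in\mathbb R^n).\tag{2.1}$$

Moreover, $x_0\in D$ satisfies $\|F(x_0)\|\le h$, and the level set

$$\mathcal L=\{x\in D:\|F(x)\|\le Rh\}$$

is compact. All examples for the lower bounds have $\|F(x_0)\|=h$.

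A *run with $J$ Jacobians* is a sequence (1.1) with $\tau_k>0$ and $A_k\in\{F'(\hat x_1),\dots,F'(\hat x_J)\}$, where the $\hat x_i\in D$ are arbitrary. It is *successful in $N$ steps* if $x_0,\dots,x_N\in\mathcal L$ and $\|F(x_N)\|\le h/2$. Every residual monotone run that reaches $h/2$ is successful.

**Dynamical invariants.** Suppose, as in [2], that $F$ takes its values in a subspace $S_P$. Then every Jacobian has its range in $S_P$, and every run stays in $x_0+S_P$. We regard this affine space as $\mathbb R^n$, so linear invariants need no separate treatment.

**Residual estimates.** By (2.1),

$$b(x,z):=-(F(x)-F(z),x-z)\ge\|x-z\|^2 .$$

The next lemma is a form of the resolvent inequality familiar from the proximal point method [8].

**Lemma 2.1** *Let $x,z\in D$ and $\tau>0$, and suppose that $x=z+\tau(F(x)-e)$. Then*

$$\|F(x)\|^2\le\|F(z)\|^2+\|e\|^2-\frac2\tau\,b(x,z).$$

**Proof.** With $f=F(x)$ and $g=F(z)$, we have

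$$-\tfrac2\tau b(x,z)=2(f-g,f-e)=\|f\|^2-\|g\|^2-\|e\|^2+\|f-g-e\|^2 .\qquad∎$$

We shall also use a *continuity argument*: a path that starts in $\mathcal L$ and never meets $D\setminus\mathcal L$ stays in $\mathcal L$. This holds because $D$ is open and $\mathcal L$ is closed.

**Lemma 2.2** *Let $x\in\mathcal L$, $\hat x\in D$ and $\tau>0$.*

*(i) Let $x^+=x+s$ be the step (1.1) with matrix $A=F'(\hat x)$. Then $\|s\|\le\tau\|F(x)\|$. Put*

$$E=\left(\|x-\hat x\|+\tfrac12\tau\|F(x)\|\right)\tau\|F(x)\| .$$

*If $\|F(x)\|^2+E^2\le4h^2$, then $x^+\in\mathcal L$ and*

$$x^+=x+\tau(F(x^+)-e),\qquad\|e\|\le\left(\|x-\hat x\|+\tfrac12\|s\|\right)\|s\|\le E .$$

*(ii) The implicit Euler equation $z=x+\tau F(z)$ has a solution $z\in\mathcal L$, and $(1+2\tau)\|F(z)\|^2\le\|F(x)\|^2$.*

**Proof.** (i) We have $\|(I-\tau A)^{-1}\|\le1$. If $x^+\in D$, then $e=F(x^+)-F(x)-As$ has the stated properties by (2.1), and Lemma 2.1 gives $\|F(x^+)\|\le2h$. The same holds for every smaller timestep, so the continuity argument applies.

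(ii) By Lemma 2.1, any solution in $D$ satisfies the estimate and lies in $\mathcal L$. The set of $\tau\ge0$ admitting a solution contains $0$. It is open by the implicit function theorem and closed by compactness. ∎

**Lemma 2.3** *Let $1\le J\le h^{2/3}$. There is a constant timestep, depending only on $h$ and $J$, for which periodic regeneration gives a successful, residual monotone run on every problem in $\mathcal P(h,R)$, with $J$ Jacobians and $N\le1729\,h^2/J^2$.*

**Proof.** Put $\delta=12h/J$, $M=\lceil12\delta^2/J\rceil$ and $\tau=12/(JM)\le\delta^{-2}$. Regenerate at the current iterate every $M$ steps. If the residuals so far are at most $h$, then $\|x_k-\hat x\|+\tau h\le M\tau h=\delta$. Lemma 2.2 therefore applies, with $E\le\delta\tau h\le h$ and $\|e\|\le\delta\|s\|$. Together with Lemma 2.1, it gives

$$\|F(x_{k+1})\|^2\le\|F(x_k)\|^2-\|s\|^2/\tau,\qquad\|F(x_{k+1})\|\le2\|s\|/\tau .$$

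Each step thus divides the squared residual by at least $1+\tau/4$. Finally, $(1+\tau/4)^{JM}\ge4$ and $JM\le12\delta^2+J$. ∎

**Remark 2.4** An argument that uses only the size $\delta$ of the Jacobian error cannot beat the order $\delta^2$. For $F(x)=-(1+i\delta)x$ on $\mathbb C$ and $A=-1$, every step multiplies the squared residual by at least $\delta^2/(1+\delta^2)$. To do better, we must exploit that a kept Jacobian is accurate just after regeneration.

## 3 A lower bound for arbitrary pseudo–timesteps

In our example, one variable $\xi$ passes through $2J$ zones, at least $J$ of which contain no Jacobian evaluation point. Each zone has a stiff variable $y$, which prevents the run from jumping across it. It also has a complex variable $w$, whose strong damping turns into a fast rotation inside the zone. A Jacobian from outside misses this rotation, so the rotation is integrated explicitly.

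**Construction.** Assume $h\ge2^{27}R^2J^3$, and put $\ell=h/(32J)$ and $\gamma=\ell/16$. Then

$$64Rh\le\ell^{3/2},\qquad\ell\le h/32,\qquad\sqrt\ell\ge2^{12}.\tag{3.1}$$

Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. It satisfies $|\chi'|\le\frac32$, $|\chi''|\le6$ and $\chi'^2\le12\min(\chi,1-\chi)$. Define

$$a(t)=1-\chi\Big(\frac t\ell\Big)+\chi\Big(\frac t\ell-3\Big),\qquad\lambda(t)=2+\gamma\big(a(t)+i(1-a(t))\big),$$

$$g(t)=\ell^2\chi\Big(\frac t{4\ell}\Big),\qquad p(t)=\chi\Big(\frac{t-\ell}8\Big).$$

Outside $(0,4\ell)$ we have $\lambda=2+\gamma$ and $\lambda'=g'=p'=0$. On the *plateau* $[\ell,3\ell]$ we have $\lambda=2+i\gamma$ and $g'\ge\ell/4$.

The unknowns are $\xi\in\mathbb R$ and $(y_j,w_j)\in\mathbb R\times\mathbb C$ for $j=1,\dots,2J$. With $t^{(j)}=\xi-4\ell(j-1)$, the components of $F$ are

$$F_\xi=h-2\xi,\qquad F_{y_j}=-(1+\ell^2)y_j+g(t^{(j)}),\qquad F_{w_j}=-\lambda(t^{(j)})w_j+p(t^{(j)}).\tag{3.2}$$

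*Zone $j$* is the set $0<t^{(j)}<4\ell$. The zones are disjoint and lie in $0<\xi<h/4$. We take $D=\{|w_j|<\sqrt\ell\text{ for all }j\}$ and $x_0=0$, so that $\|F(x_0)\|=h$.

**Lemma 3.1** *Problem (3.2) belongs to $\mathcal P(h,R)$.*

**Proof.** At any point, at most one zone contributes derivatives with respect to $\xi$. Let $u_\xi,u_y,u_w$ be the components of $u$ belonging to $\xi$ and to that zone. Then

$$-(u,F'u)-\|u\|^2\ge u_\xi^2+\ell^2u_y^2+(1+\gamma a)|u_w|^2-|u_\xi|\big(|g'||u_y|+|p'||u_w|+|\lambda'w||u_w|\big).$$

Here $|g'|\le\ell$, $|p'|\le1$ and $|\lambda'w|^2\le2\gamma^2a'^2\ell\le\frac32\gamma a$. By Young's inequality, the right side is at least $(1-\frac14-\frac14-\frac38)u_\xi^2\ge0$.

The Jacobian is continuous and piecewise smooth. The norm of $F''$ is at most

$$|g''|+|p''|+|\lambda'|+|\lambda''|\sqrt\ell\le\tfrac38+\tfrac3{32}+\tfrac17+\ell^{-1/2}<1 .$$

This proves (2.1).

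Finally, (3.2) defines a continuous map on the whole space, and $|\lambda|\ge\gamma/\sqrt2$. The inequality $\|F\|\le Rh$ bounds $\xi$ and all $y_j$. By (3.1), it also gives $|w_j|\le\sqrt2(Rh+1)/\gamma\le\frac12\sqrt\ell$. Hence $\mathcal L$ is compact. ∎

**Counting the steps.** The next result applies even if the run is chosen with full knowledge of $F$.

**Theorem 3.2** *Let $R\ge2$, $J\ge1$ and $h\ge2^{27}R^2J^3$. On problem (3.2), of dimension $6J+1$, every successful run with $J$ Jacobians has*

$$N\ge2^{-30}\frac{h^2}{J^3\log_2h}.\tag{3.3}$$

*The bound already holds for the number of steps that end in $\xi\le h/4$.*

**Proof.** The equation for $\xi$ is linear and decoupled, so $\xi_{k+1}-\xi_k=\tau_k(h-2\xi_{k+1})>0$. Success requires $\xi_N\ge h/4$. Moreover,

$$\tfrac12\tau_kh\le\xi_{k+1}-\xi_k\le\tau_kh\qquad\text{if }\xi_{k+1}\le h/4.\tag{3.4}$$

Fix a zone containing no evaluation point, drop its index, and write $t_k$ for its local coordinate at $x_k$. In every $A_k$, the rows for $y$ and $w$ contain only the diagonal entries $-(1+\ell^2)$ and $-(2+\gamma)$.

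*The plateau cannot be skipped.* The residuals $r_k=F_y(x_k)$ satisfy $r_0=0$ and

$$r_{k+1}=\frac{r_k}{1+\tau_k(1+\ell^2)}+g(t_{k+1})-g(t_k).$$

They are nonnegative, so $g(t_{k+1})-g(t_k)\le r_{k+1}\le Rh$. One step therefore covers a length of at most $\Delta=4Rh/\ell\le\sqrt\ell/16$ of the plateau.

Let $k_0$ be the first index with $t_k>\ell$, let $k_1$ be the first with $t_k\ge\ell+8$, and let $k_2$ be the last with $t_k\le3\ell$. Then $k_0\le k_1<k_2<N$ and

$$t_{k_2}-t_{k_1}\ge2\ell-8-2\Delta\ge\tfrac32\ell .\tag{3.5}$$

*The rotation is excited.* Put $f_k=F_w(x_k)$ and $p_k=p(t_k)$. For $k<k_0$ we have $p_k=0$. Hence $w$ is still zero at $x_{k_0}$, and $f_{k_0}=p_{k_0}$. For $k_0\le k<k_2$, the scheme gives

$$f_{k+1}=\zeta_kf_k+p_{k+1}-p_k,\qquad\zeta_k=1-\frac{\tau_k(2+i\gamma)}{1+\tau_k(2+\gamma)}=c_k(1-i\omega_k),$$

where

$$\omega_k=\frac{\gamma\tau_k}{1+\gamma\tau_k}\in(0,1),\qquad c_k=\frac{1+\gamma\tau_k}{1+(2+\gamma)\tau_k}\ge e^{-2\tau_k}.$$

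By (3.4), these timesteps sum to at most $4\ell/h\le\frac18$. Every product of distinct $c_k$ is therefore at least $\frac34$. Now

$$f_{k_1}=\sum_{k=k_0}^{k_1}(p_k-p_{k-1})\prod_{j=k}^{k_1-1}\zeta_j ,$$

and the weights $p_k-p_{k-1}$ are nonnegative with sum $1$. The factor $\zeta_{k_1-1}$, if present, has an argument of modulus at most $\pi/4$. The other steps involved lie within $(\ell,\ell+8)$, so their arguments total at most $16\gamma/h\le\frac1{32}$. Each product thus has modulus at least $\frac34$ and argument in $[-\pi/3,0]$. It follows that $|f_{k_1}|\ge\frac38$.

*The rotation is amplified.* From $k_1$ on we have $p_k=1$. With sums and products taken over $k_1\le k<k_2$,

$$Rh\ge|f_{k_2}|\ge\tfrac14\prod(1+\omega_k^2)^{1/2}.$$

Since $1+\omega^2\ge2^{\omega^2}$ on $[0,1]$ and $(4Rh)^2\le\ell^3$, we obtain

$$\sum\omega_k^2\le\Lambda:=3\log_2\ell .$$

For these steps, $\gamma\tau_k\le2\gamma\Delta/h=R/2$, and therefore

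$$\gamma\tau_k=\omega_k+(1+\gamma\tau_k)\omega_k^2\le\omega_k+R\omega_k^2 .$$

Let $m=k_2-k_1$. Then (3.4), (3.5) and the Cauchy–Schwarz inequality yield

$$\frac{3\ell^2}{32h}\le\sum\gamma\tau_k\le\sqrt{m\Lambda}+R\Lambda .$$

By (3.1), $R\Lambda\le\ell^2/(32h)$. Consequently,

$$m\ge\frac{\ell^4}{256\,h^2\Lambda}\ge2^{-30}\frac{h^2}{J^4\log_2h}.$$

At least $J$ zones contain no evaluation point, and their sets of counted steps are disjoint. ∎

**Remark 3.3** The residual bound is essential for this example. Two undamped Newton steps solve (3.2) exactly, but the intermediate residual exceeds $\ell^2$. Note also that (2.1) is asserted on $D$ only.

## 4 Continuation with one long step per Jacobian

Theorem 3.2 leaves room for timesteps about $J$ times larger than those of Lemma 2.3. With such timesteps, the residual can grow by a constant factor while one Jacobian is kept. We shall see that one long step after regeneration removes this growth. Occasional long steps are also known to accelerate gradient descent [5], by a different mechanism.

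**Pseudo–timestep strategy.** Let $25\le J\le h^{1/3}$ and $T=2/(J-1)\le\frac1{12}$. Given a long timestep $\sigma$, define the short timestep $\tau$ by

$$\tau=\frac TM,\qquad M=\Big\lceil T\max\big\{64\,T^3h^2,\ 128\,T^{3/2}h/\sigma\big\}\Big\rceil .\tag{4.1}$$

Evaluate $F'(x_0)$ and perform $J-1$ *cycles*. A cycle consists of $M$ steps of size $\tau$ with the kept Jacobian, one regeneration, and one step of size $\sigma$. We consider two variants.

- *Variant (a):* $\sigma^2=\sqrt T/(8h)$, and the Jacobian is regenerated at the current iterate.
- *Variant (b):* $\sigma^2=1/(400h)$, and the Jacobian is regenerated at a nearby point supplied by Lemma 4.2.

In both variants, $\sigma\le h^{-1/2}\le T/2$.

**Convergence analysis.** We first compare the short steps with implicit Euler steps. The latter occur only in the analysis.

**Lemma 4.1** *Let $y,z_0,\hat x\in D$ satisfy $\|F(y)\|^2\le2h^2$, $\|F(z_0)\|\le h$ and $\|y-\hat x\|\le2Th$. Let $x$ result from $M$ short steps from $y$ with the matrix $F'(\hat x)$. Let $z$ result from $M$ implicit Euler steps of size $\tau$ from $z_0$. Then all short steps stay in $\mathcal L$, with $\|F\|^2\le3h^2$, and*

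$$\|F(z)\|^2\le(1-T)\|F(z_0)\|^2,\qquad\|x-z\|\le\|y-z_0\|+\tfrac1{16}\sigma\sqrt T\,h .$$

**Proof.** As long as the residuals are at most $2h$, the steps have length at most $2\tau h$, and the quantity $E$ of Lemma 2.2 is at most $8\tau Th^2$. By (4.1), $M(8\tau Th^2)^2\le h^2$. Lemmas 2.1 and 2.2 now give the first claim by induction. The second follows from $(1+2\tau)^{-M}\le(1+2T)^{-1}\le1-T$.

The two sequences satisfy

$$x_{k+1}-z_{k+1}=x_k-z_k+\tau\big(F(x_{k+1})-F(z_{k+1})\big)-\tau e_k .$$

Taking the inner product with $x_{k+1}-z_{k+1}$ shows that their distance grows by at most $\tau\|e_k\|$ per step. The total is at most $8\tau T^2h^2\le\sigma\sqrt Th/16$. ∎

Write $u=x-z$, and let $y^+=x+\sigma(F(y^+)-e)$ be the long step from $x$. We may regard it as a step from $z$ with defect $e-u/\sigma$. Lemma 2.1 then gives

$$\|F(y^+)\|^2\le\|F(z)\|^2+\big(\|u\|/\sigma+\|e\|\big)^2 .\tag{4.2}$$

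The amplified residual $F(x)$ has been replaced by the reduced residual $F(z)$. This suffices for variant (a).

In variant (b), the defect $e$ may be of order $h$. We then need a Jacobian for which the long step is close to an implicit Euler step. The proof of the next lemma uses the classical bound on the derivative of a nonnegative function, known as Glaeser's inequality [4].

**Lemma 4.2** *Let $\sigma^2h=1/400$. Let $z,z^+\in D$ have residual norms at most $h$, and suppose that $d=z^+-z$ satisfies $\|d\|\le2\sigma h$. Put $A_t=F'(z+td)$ and $\bar A=\int_0^1A_t\,dt$. Then, for some $t\in[0,1]$,*

$$\big\|\sigma(I-\sigma A_t)^{-1}(A_t-\bar A)d\big\|^2\le\tfrac43\,\sigma\,b(z^+,z).$$

**Proof.** We have $\|d\|^2\le h/100$ and $\eta:=\sigma\|d\|\le1/200$. Let $S_t=-\frac12(A_t+A_t^T)$, which is positive definite, and let $\bar S$ be its mean over $t$. Then $b:=b(z^+,z)=(\bar Sd,d)$. Define

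$$q_t=\sigma(I-\sigma\bar A)^{-1}(A_t-\bar A)d,\qquad\text{so that}\quad\int_0^1q_t\,dt=0 .$$

From $\|q\|^2+\|\sigma\bar Aq\|^2\le\|(I-\sigma\bar A)q\|^2$ we get $\|q_t\|\le\eta\|d\|$ and $\|\bar Aq_t\|\le\|d\|^2$.

Fix $t$ and write $q=q_t$. If $v\in\{z,z^+\}$, $|r|\le8$ and $v+rq\in D$, then

$$\|F(v+rq)\|\le h+(8+8\eta+32\eta^2)\|d\|^2\le2h .$$

By the continuity argument and convexity, $D$ contains all points $z+t'd+rq$ with $0\le t'\le1$ and $|r|\le8$. For $0\le t'\le t''\le1$, the function

$$\varphi(r)=-\big(F(z+t''d+rq)-F(z+t'd+rq),\,d\big)$$

is therefore nonnegative on $[-8,8]$. It satisfies $\varphi(0)\le b$, and $\varphi'$ has Lipschitz constant $2\|d\|\|q\|^2$. Taylor's formula at $r=\pm8$ gives $|\varphi'(0)|\le b/8+8\|d\|\|q\|^2$. Take one of $t',t''$ equal to $t$ and average over the other. This yields

$$|(d,(A_t-\bar A)q)|\le\tfrac18b+8\|d\|\|q\|^2 .\tag{4.3}$$

By the definition of $q$,

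$$\|q\|^2+\sigma(\bar Sq,q)=\sigma((A_t-\bar A)d,q)=-2\sigma(S_td,q)+2\sigma(\bar Sd,q)-\sigma(d,(A_t-\bar A)q).$$

Furthermore,

$$-2(S_td,q)\le(S_td,d)+(S_tq,q)\le(S_td,d)+(\bar Sq,q)+\|d\|\|q\|^2 .$$

Together with (4.3), we obtain

$$(1-9\eta)\|q_t\|^2\le\sigma(S_td,d)+2\sigma(\bar Sd,q_t)+\tfrac18\sigma b .$$

The right side has mean value $\frac98\sigma b$. The vector in the assertion equals $q_t+\sigma(I-\sigma A_t)^{-1}(A_t-\bar A)q_t$, so its norm is at most $(1+\eta)\|q_t\|$. Since $\frac98(1+\eta)^2/(1-9\eta)<\frac43$, the lemma follows. ∎

**Theorem 4.3** *There is an absolute constant $C$ with the following property. For $1\le J\le h^{1/3}$, every problem in $\mathcal P(h,R)$ has a successful run with $J$ Jacobians, residuals at most $2h$, and*

$$N\le C\,h^2/J^3 .$$

*For $J\le h^{2/7}$, the timesteps and regeneration indices can be prescribed from $h$ and $J$ alone, and every Jacobian is evaluated at the current iterate.*

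**Proof.** For $J<25$, use Lemma 2.3. Assume now that $J\ge25$.

*Variant (a).* Suppose that a cycle starts at $y$ with $\|F(y)\|\le h$ and $\|y-\hat x\|\le2Th$, as the first cycle does. Apply Lemma 4.1 with $z_0=y$. For the long step, Lemma 2.2 applies with $E\le\frac32\sigma^2h^2=\frac3{16}\sqrt Th$. By (4.2),

$$\|F(y^+)\|^2\le(1-T)\|F(y)\|^2+\tfrac1{16}Th^2 .$$

The long step has length at most $2\sigma h\le2Th$, so the assumptions hold for the next cycle. After $J-1=2/T$ cycles, the squared residual is at most $(e^{-2}+\frac1{16})h^2<h^2/5$.

*Variant (b).* Along with the starting point $y$ of a cycle, we carry a reference point $z_0\in D$ and the quantity

$$\Phi=\|F(z_0)\|^2+\tfrac54\|y-z_0\|^2/\sigma^2 .$$

Initially $y=z_0=\hat x=x_0$. Suppose that $\Phi\le h^2$, $\|F(y)\|^2\le2h^2$ and $\|y-\hat x\|\le2Th$. Lemma 4.1 gives

$$\|u\|^2\le\tfrac98\|y-z_0\|^2+\tfrac9{256}\sigma^2Th^2 .$$

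Since $1.01\cdot\frac98\le\frac54(1-T)$, it follows that

$$\Psi:=\|F(z)\|^2+1.01\,\|u\|^2/\sigma^2\le(1-T)\Phi+\tfrac1{16}Th^2\le h^2 .\tag{4.4}$$

The next reference point is the solution of $z^+=x+\sigma F(z^+)$. With $b=b(z^+,z)$, Lemma 2.1 yields

$$\|F(z^+)\|^2+2b/\sigma\le\|F(z)\|^2+\|u\|^2/\sigma^2\le h^2 .\tag{4.5}$$

Thus $z$ and $z^+$ both lie within $\sigma h$ of $x$, and Lemma 4.2 applies. We regenerate at the point $\hat x^+=z+td$ that it provides. This point also lies within $\sigma h$ of $x$.

For the long step, Lemma 2.2 applies with $E\le4\sigma^2h^2=h/100$. Using (4.2), we get

$$\|F(y^+)\|\le\sqrt\Psi+h/100,\qquad\|y^+-\hat x^+\|\le3\sigma h\le2Th .\tag{4.6}$$

Subtract the equations for $y^+$ and $z^+$, and use $F(z^+)-F(z)=\bar Ad$. This gives

$$(I-\sigma A_t)(y^+-z^+)=\sigma(A_t-\bar A)d+\sigma\big(F(x)-F(z)-A_tu\big).$$

The last term has norm at most $2\sigma^2h\|u\|=\|u\|/200$. By Lemma 4.2,

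$$\tfrac54\|y^+-z^+\|^2\le\tfrac54\Big(\tfrac65\cdot\tfrac43\,\sigma b+\tfrac6{200^2}\|u\|^2\Big)\le2\sigma b+0.01\|u\|^2 .$$

Together with (4.5), this shows that the new value of $\Phi$ is at most $\Psi$. By (4.4) and (4.6), the assumptions hold for the next cycle. In the last cycle, $\Psi<h^2/5$, and (4.6) gives a residual below $h/2$.

*Step count.* Both variants use $J$ Jacobians and $N=(J-1)(M+1)$ steps. By (4.1),

$$N=O\Big(\frac{h^2}{J^3}+\frac{h^{3/2}}{J^{5/4}}+J\Big)\ \text{ in (a)},\qquad N=O\Big(\frac{h^2}{J^3}+\frac{h^{3/2}}{J^{3/2}}+J\Big)\ \text{ in (b)}.$$

The first term dominates for $J\le h^{2/7}$ in (a), and for $J\le h^{1/3}$ in (b). ∎

Theorems 3.2 and 4.3 together prove (1.2). Variant (a) needs only two matrix factorizations per Jacobian. Variant (b) shows that Theorem 3.2 is sharp, up to the logarithm, in its whole range. It is an existence statement, since the work of locating $\hat x^+$ is not counted. Neither variant is claimed to reduce the residual at every step.

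**Remark 4.4** Theorem 4.3 can be applied repeatedly, with $h_i=2^{-i}h$ and $J_i=\max\{1,\lfloor2^{-i/2}J\rfloor\}$. Stage $i$ takes $O(2^{-i/2}h^2/J^3)$ steps. The region $L_2\|F\|\le\nu^2$ is thus reached with $O(h^2/J^3)$ steps and $O(J+\log h)$ Jacobians.

## 5 Nearly constant pseudo–timesteps

Common rules, such as $\tau_k\sim1/\|F(x_k)\|$ (see [7] and [2, Remark 3.4]), change the timestep only by a bounded factor while the residual lies between $h/2$ and $Rh$. We show that Lemma 2.3 is optimal for such rules, if their scale is fixed in advance.

**Theorem 5.1** *For $R\ge2$ and $\kappa\ge1$, there are constants $C$ and $h_0$ with the following property. Let $h\ge h_0$, $1\le J\le h^{1/5}$ and $\tau\ge CJ^2/h^2$. Then some problem in $\mathcal P(h,R)$ has no successful run with all $\tau_k\in[\tau,\kappa\tau]$ and with $J$ Jacobians, each used on one block of consecutive steps.*

**Proof.** Suppose first that $\tau>1/(CJ^6)$, and take problem (3.2). By (3.4), at most $1/(2\tau)<CJ^6$ steps end in $\xi\le h/4$. Since $J^9\le h^{9/5}$, Theorem 3.2 rules out success once $h_0$ is large in terms of $C$ and $R$.

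Now let $\tau\le1/(CJ^6)$. Put

$$\Gamma=3+\log(8R),\qquad\gamma=\sqrt{\Gamma/\tau},\qquad\Omega=40\pi J,\qquad\rho=2Rh/\gamma,\qquad\varepsilon=\Omega\gamma^{-1/3}+\gamma\Omega/h .$$

All $O$–constants below depend only on $R$ and $\kappa$. The bounds on $\tau$ give $\varepsilon=O(C^{-1/6})$, so we may assume that $\varepsilon$ is as small as needed.

*Construction.* Consider the orthonormal frame

$$v_0=\tfrac1{\sqrt2}(\cos\psi,\sin\psi,1)^T,\qquad v_1=(-\sin\psi,\cos\psi,0)^T,\qquad v_2=\tfrac1{\sqrt2}(\cos\psi,\sin\psi,-1)^T .$$

With $\mu=2+i\gamma$, define

$$\Sigma(\psi)=\gamma^{2/3}v_1v_1^T+90\kappa\gamma\,v_2v_2^T,\qquad B(\psi)=\mu I+(1-i)\Sigma(\psi).$$

On $D=\{(\xi,w)\in\mathbb R\times\mathbb C^3:\|w\|<\rho\}$, let

$$F(\xi,w)=\big(\tfrac45h-2\xi,\ -B(\Omega\xi/h)w\big),\qquad x_0=\Big(0,\ \frac{3h}{5\mu}v_0(0)\Big).$$

Then $\|F(x_0)\|=h$. The matrix $B$ is normal, with eigenvalues of modulus at least $\gamma/\sqrt2$, so $\mathcal L$ is compact. The second derivative of $F$ is $O(\gamma\Omega/h+\gamma\Omega^2\rho/h^2)=O(\varepsilon)$. With $c=(1-i)(\Omega/h)\Sigma'w=O(\Omega)$, we have

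$$-(u,F'u)-\|u\|^2=u_\xi^2+u_w^*(I+\Sigma)u_w+u_\xi\operatorname{Re}(u_w^*c).$$

From $\Sigma'v_0=-\gamma^{2/3}v_1/\sqrt2$ and $\|\Sigma'\|=O(\gamma)$, we get $\|(I+\Sigma)^{-1/2}\Sigma'\|=O(\gamma^{2/3})$. Hence $\|(I+\Sigma)^{-1/2}c\|=O(\varepsilon)$, and the displayed form is nonnegative. The problem thus belongs to $\mathcal P(h,R)$.

*The iterates follow $v_0$.* Assume that a successful run of the stated kind exists. It must reach $\xi\ge3h/20$. Let $m$ be the first index with $\xi_m\ge h/10$. Then $\xi_m\le h/10+\kappa\tau h\le3h/20$. The inequalities in (3.4) hold for $k<m$, and so $\sum_{k<m}\tau_k\le1$.

Write $\psi_k=\Omega\xi_k/h$ and $B_k=B(\psi_k)$, and mark by a hat the values at the evaluation point of $A_k$. The scheme reads

$$(I+\tau_k\hat B_k)(w_{k+1}-w_k)=-\tau_k\big(B_kw_k+\hat c_k(\xi_{k+1}-\xi_k)\big).$$

Since $\tau\gamma^2=\Gamma$ and $\|w_k\|<\rho$, expansion of the inverse gives

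$$w_{k+1}=(I-\tau_kB_k+\tau_k^2\hat B_kB_k)w_k+O(\tau\varepsilon\rho).\tag{5.1}$$

Let $\alpha_k=v_0(\psi_k)^Tw_k$ and $\beta_k=\|w_k-\alpha_kv_0(\psi_k)\|$. On the complement of $v_0(\psi_k)$, the norm of $I-\tau_kB_k$ is at most $1-\tau\gamma^{2/3}+O(\tau)$. The frame turns by $O(\tau\Omega)$ per step. Therefore

$$\beta_{k+1}\le(1-\tau\gamma^{2/3})\beta_k+O(\tau\Omega\rho).$$

As $\beta_0=0$, it follows that $\Omega\beta_k=O(\Omega^2\gamma^{-2/3}\rho)=O(\varepsilon^2\rho)$.

*Growth along $v_0$.* Because $v_0'\perp v_0$, replacing $v_0(\psi_{k+1})$ by $v_0(\psi_k)$ in $\alpha_{k+1}$ causes an error of $O(\tau\Omega\beta_{k+1}+\tau^2\Omega^2\rho)$. So (5.1) yields

$$\alpha_{k+1}=\zeta_k\alpha_k+O(\tau\varepsilon\rho),\qquad\zeta_k=1-\tau_k\mu+\tau_k^2\mu\big(\mu+(1-i)s_k\big),$$

where $s_k=v_0(\psi_k)^T\Sigma(\hat\psi_k)v_0(\psi_k)=O(\gamma)$. We have

$$s_k\ge90\kappa\gamma\sin^4\frac{\psi_k-\hat\psi_k}2,\qquad\log|\zeta_k|=-2\tau_k+\tau_k^2\gamma\big(s_k-\tfrac12\gamma\big)+O(\tau\varepsilon).$$

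The interval $[0,\psi_m]$ has length at least $\Omega/10$ and splits into at most $J$ pieces with constant $\hat\psi$. Each piece consists of full periods, on which $\sin^4$ has mean $\frac38$, and a remainder shorter than $2\pi$. Using $\psi_{k+1}-\psi_k\le\Omega\tau_k$, we find

$$\sum_{k<m}\tau_k\sin^4\frac{\psi_k-\hat\psi_k}2\ge\frac3{8\Omega}\Big(\frac\Omega{10}-2\pi J\Big)-O(\tau\Omega)=\frac3{160}-O(\varepsilon)\ge\frac1{60}.$$

Consequently,

$$\sum_{k<m}\log|\zeta_k|\ge-2+\tfrac32\kappa\Gamma-\tfrac12\kappa\Gamma-O(\varepsilon)\ge\log(8R).$$

All products of consecutive $\zeta_k$ are $O(1)$, because $\log|\zeta_k|=O(\tau)$ and $m\le1/\tau$. Since $|\alpha_0|\ge h/(2\gamma)=\rho/(4R)$, we arrive at $|\alpha_m|\ge2\rho-O(\varepsilon\rho)>\rho$. This contradicts $x_m\in D$. ∎

On the linear problem $F(x)=-x$ with $\|x_0\|=h$, halving the residual with timesteps at most $\kappa\tau$ takes at least $(\log2)/(\kappa\tau)$ steps. In the setting of Theorem 5.1, a window $[\tau,\kappa\tau]$ that works on the whole class therefore costs $\Omega(h^2/J^2)$ steps. This matches Lemma 2.3.

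## Conclusion

For contractive problems under residual control, and for $J\le c\,h^{1/3}$, pseudo–transient continuation with $J$ Jacobians needs $h^2/J^3$ steps in the worst case, up to a logarithm. The regeneration criterion of [2] can thus be relaxed by a large factor, and Theorem 3.2 marks the limit. In the range of Theorem 5.1, one long step per regeneration gains a factor of order $J$ over nearly constant timesteps. We have not closed the logarithmic gap, found a practical rule for $h^{2/7}<J\le h^{1/3}$, or determined the step count for larger $J$.
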